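# Approximating Social Welfare in Score-Based Social Distance Games Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganian, Hamm, Knop, Roy, Schierreich and Suchý showed that, for every fixed scoring vector, a welfare-optimal outcome of a social distance game can be found in time $n^{2^{O(\mathrm{tw})}}$, also under individual rationality or Nash stability. We generalize this to an algorithm with an accuracy parameter $\varepsilon$ and running time $(\varepsilon^{-1}\log n)^{2^{O(\mathrm{tw})}}\cdot n$. Its errors in welfare and in stability are at most $\varepsilon$ times the sum of the absolute values of the scores involved, and $\varepsilon=\Theta(n^{-2})$ gives back the exact theorem.

For welfare maximization without stability constraints, we obtain the same guarantee in time $2^{2^{O(1/\varepsilon)}}n^{O(1)}$ on networks that exclude a fixed 3-apex graph, such as $K_7$, as a minor. For this problem, both algorithms give $(1-\varepsilon)$-approximations whenever the scoring vector is *tame*. This includes every vector with no zero entry, with no negative entry, or with at most four positive entries. The range of networks is optimal: unless $\mathsf P=\mathsf{NP}$, no other minor-closed class admits a polynomial-time approximation scheme for the tame vector $(1,0,0,0,0,0)$.

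## 1 Introduction

Coalition formation asks how agents should be divided into groups when each of them cares about the company it keeps. In the *social distance games* of Brânzei and Larson [4], the agents are the vertices of a network and prefer partners who are close to them inside their coalition. Flammini et al. [9] studied a version in which a scoring vector assigns a value to each distance. Both models normalize utilities by coalition size. For the first, Okubo, Hanaka and Ono [16] maximize welfare on trees.

Ganian et al. [10] introduced the non-normalized model considered here, where scores may be negative and large distances are forbidden. Their main theorem maximizes welfare in time $n^{2^{O(\mathrm{tw})}}$ on networks of treewidth $\mathrm{tw}$, either over all outcomes or over the individually rational or Nash stable ones. They obtain fixed-parameter algorithms under extra assumptions: a negative score at distance two, bounded degree, or a small vertex cover.

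This theorem has two limitations. The degree of its polynomial is exponential in the treewidth, and even planar networks have unbounded treewidth. Combining it with Baker's layering technique [2, 8] gives a $(1-\varepsilon)$-approximation of the optimal welfare on apex-minor-free networks, but in time $n^{2^{O(1/\varepsilon)}}$. Layering is used in a similar way by Chen et al. [5] to pack districts of bounded radius in apex-minor-free graphs. Grohe [11] extended Baker's technique to all proper minor-closed classes for problems such as Independent Set. That argument does not transfer to coalitions, because removing one agent can lengthen distances and force the removal of arbitrarily many others.

**Our Contribution.** We address both limitations. First, for every fixed scoring vector and all three problems, we give an algorithm running in time $(\varepsilon^{-1}\log n)^{2^{O(\mathrm{tw})}}\cdot n$ (Theorem 10). It loses at most $\varepsilon$ times the sum of the absolute scores in an optimal outcome, and it meets the stability constraints up to an analogous error. For $\varepsilon=\Theta(n^{-2})$ all errors vanish, and we recover the theorem of [10] with its running time. For fixed $\varepsilon$ and treewidth, the time is near-linear.

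Second, we leave bounded treewidth. A graph is *3-apex* if deleting at most three vertices makes it planar. Without stability constraints, we achieve the same welfare guarantee in time $2^{2^{O(1/\varepsilon)}}n^{O(1)}$ on networks excluding a fixed 3-apex minor (Theorem 14). The main structural step shows that the cascade of removals can be contained when only two apex vertices provide shortcuts.

Positive and negative scores may cancel, so these guarantees are not automatically multiplicative. We prove that for *tame* vectors, and without stability constraints, they do yield $(1-\varepsilon)$-approximations (Lemma 5). A vector that is not tame has at least five positive entries, a zero entry and a negative entry. For such vectors we prove only the additive guarantee.

Finally, the problem for the tame vector $(1,0,0,0,0,0)$ is $\mathsf{NP}$-hard to approximate within some constant on 3-apex networks (Theorem 9). Hence, unless $\mathsf P=\mathsf{NP}$, a minor-closed class admits approximation schemes for all tame vectors exactly when it excludes a 3-apex graph (Corollary 15).

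Our records count agents by their distances to a separator, as in [10]. Rounding such counters is the technique of Lampis [15], which we use in its deterministic form on shallow decompositions (see also [13]). Choosing a separate layer offset in each part of a decomposition follows Grohe [11].

## 2 Preliminaries

**Social Distance Games.** A game consists of a network $G=(N,E)$ on $n$ agents and a non-increasing integer *scoring vector* $\vec s=(s_1,\dots,s_\delta)$. We assume $s_1>0$, since otherwise singletons are optimal and stable. Put $s(d)=s_d$ for $d\le\delta$ and $s(d)=-\infty$ for $d>\delta$, and let $s_{\max}=\max_d|s_d|$. The vector is fixed, and hidden constants may depend on it.

An *outcome* $\Pi$ partitions $N$ into *coalitions*, and $\Pi_i$ is the coalition of $i$. Writing $\operatorname{dist}_C$ for distance in $G[C]$, we define utility and social welfare by
$$\mathrm u(i,C)=\sum_{j\in C\setminus\{i\}}s(\operatorname{dist}_C(i,j)),\qquad \mathrm{SW}(\Pi)=\sum_{i\in N}\mathrm u(i,\Pi_i).$$
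An outcome is *admissible* if its welfare is finite, that is, if all its coalitions have diameter at most $\delta$. It is *individually rational* (IR) if all utilities are non-negative. It is *Nash stable* (NS) if $\mathrm u(i,D\cup\{i\})\le \mathrm u(i,\Pi_i)$ for all $i\in N$ and $D\in\Pi\cup\{\emptyset\}$. The problems $\vec s$-SDG-WF, $\vec s$-SDG-WF-IR and $\vec s$-SDG-WF-Nash ask for maximum welfare among all, all IR, and all NS outcomes, respectively.

**Approximation.** When $\mathrm u(i,C)$ is finite, let $\|i,C\|$ be the sum of the absolute values of its summands. For admissible $\Pi$, let $\|\Pi\|=\sum_i\|i,\Pi_i\|$. An admissible outcome is *$\varepsilon$-NS* if
$$\mathrm u(i,D\cup\{i\})-\mathrm u(i,\Pi_i)\le\varepsilon\big(\|i,\Pi_i\|+\|i,D\cup\{i\}\|\big)$$
whenever $D\in\Pi\cup\{\emptyset\}$ and the left side is finite. It is *$\varepsilon$-IR* if this holds for $D=\emptyset$. We assume that $1/\varepsilon\ge2$ is an integer.

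A *PTAS* finds, for each fixed $\varepsilon$, an outcome with at least $1-\varepsilon$ times the optimal welfare in polynomial time. It is an *EPTAS* if the degree of the polynomial does not depend on $\varepsilon$.

Let $\vec s$ have $r$ positive and $q$ non-negative entries. We call it *tame* if
$$\text{(i) } q=\delta,\qquad\text{or (ii) } 2\lfloor q/2\rfloor\le r,\qquad\text{or (iii) } q\ge2r-2 .$$
If all three conditions fail, then $5\le r<q<\delta$. In particular, every vector of length at most six is tame.

**Structural Parameters.** Tree-decompositions $(T,\beta)$ are rooted. The *adhesion set* of an edge $xy$ of $T$ is $\beta(x)\cap\beta(y)$. We write $\sigma(x)$ for the adhesion set between $x$ and its parent, and put $\sigma(x)=\emptyset$ at the root. The *torso* at $x$ is $G[\beta(x)]$ with all adhesion sets at $x$ turned into cliques. A *layering* assigns integers, called layers, to vertices so that adjacent vertices differ by at most one.

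**Proposition 1** ([3, 14])**.** *Given an $n$-vertex graph of treewidth at most $k$, one can compute in time $2^{O(k)}n$ a binary tree-decomposition with width $O(k)$, depth $O(\log n)$ and $O(n)$ nodes.*

Given a linear order of the vertices, let $\mathrm{WR}(v)$ be the set of vertices $h$ such that $h$ is the least vertex of some $v$–$h$ path of length at most $\delta$. In particular, $v\in\mathrm{WR}(v)$.

**Proposition 2** ([12])**.** *For $t\ge4$, every $K_t$-minor-free graph has an order with $|\mathrm{WR}(v)|\le\binom{\delta+t-2}{t-2}(t-3)(2\delta+1)$ for all $v$.*

**Excluded Minors.** A *vortex* attached to an embedded graph is a graph with a path-decomposition $X_1,\dots,X_t$ that shares with the embedded graph exactly $t$ vertices $v_j\in X_j$. These lie in order on the boundary of a disk that otherwise avoids the drawing. The *depth* of the vortex is $\max_j|X_j|$. Distinct vortices, and their disks, are disjoint. In statements about a fixed excluded minor $H$, constants may depend on $H$.

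**Proposition 3** (Dvořák and Thomas [7, Theorem 12 and the remark after it])**.** *Fix a 3-apex graph $H$. Given an $H$-minor-free graph, one can compute in polynomial time a tree-decomposition and, for each node $x$, a supergraph $G_x$ of the torso on $\beta(x)$ with the following structure. After deleting $O(1)$ apex vertices, $G_x$ is a graph embedded in a surface of Euler genus $O(1)$ with $O(1)$ vortices of depth $O(1)$. At most two apex vertices, called major, have a neighbor in $G_x$ that is neither an apex nor in a vortex.*

We need only the following consequence, whose proof is standard.

**Lemma 4.** *In Proposition 3, let $A_x$ be the set of major apices. All adhesion sets have size at most a constant $\alpha$. Moreover, one can compute in polynomial time layerings $\lambda_x$ of $G-A_x$ such that*

1. *$\sigma(x)\setminus A_x$ lies in layers $0$ and $1$, and*
2. *the vertices of $\beta(x)$ in any $p$ consecutive layers induce a subgraph of $G_x$ of treewidth $O(p)$.*

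*Proof.* We first layer $G_x-A_x$ by distance from a set $L$. This set consists of the remaining apices, the vortex vertices, and one vertex of each component containing none of these.

To the embedded graph, add a path along each vortex boundary and a new vertex adjacent to all embedded vertices of $L$. The Euler genus stays bounded: place a vertex in each vortex disk, identify these $O(1)$ vertices, and attach the other components by bridges. Given $p$ consecutive layers, contract the earlier layers into the new vertex and delete the later ones. The result has radius at most $p$. A graph of Euler genus $g$ and radius $p$ has treewidth at most $(2g+3)p$ [6, Theorem 15]. Restoring the vortices multiplies bag sizes by at most their depth [7, Lemma 10], and the non-major apices add $O(1)$. This proves item 2.

Outside $A_x$, a clique of $G_x$ lies in two consecutive layers. This bounds the adhesion sets, and adding a constant to all layers gives item 1. Finally, the neighborhood of a component of $G-\beta(x)$ is a clique of $G_x$. Put the whole component in the least layer occurring in this clique, or in layer $0$ if there is none. ∎

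## 3 Structural Properties of Outcomes

We begin by showing that, for tame vectors, little cancellation occurs in an optimal outcome.

**Lemma 5.** *If $\vec s$ is tame, $G$ is $K_t$-minor-free with $t\ge4$, and $\Pi$ maximizes welfare among all outcomes, then $\|\Pi\|\le t^{O(1)}\,\mathrm{SW}(\Pi)$.*

*Proof.* In case (i), $\|\Pi\|=\mathrm{SW}(\Pi)$. Otherwise, consider $C\in\Pi$ with $|C|\ge2$. Its total utility $w$ is the optimal welfare of $G[C]$, so $w\ge2$. Let $P$ be the number of ordered pairs of distinct agents at distance at most $r$ in $G[C]$. The positive scores in $C$ sum to at most $s_1P$ and outweigh the negative ones. It therefore suffices to prove $P\le t^{O(1)}w$. Order $G[C]$ by Proposition 2, so that $|\mathrm{WR}(v)|\le\omega=t^{O(1)}$ for all $v$.

*Case (ii).* At most $s_1P$ ordered pairs have negative score. Hence at least $|C|(|C|-1)/(s_1+1)$ ordered pairs $(u,v)$ are at distance at most $q$. For such a pair, the least vertex of a shortest path belongs to $\mathrm{WR}(u)\cap\mathrm{WR}(v)$ and is within distance $\lfloor q/2\rfloor$ of $u$ or $v$. By symmetry, for at least half of these pairs, $v$ is within distance $\lfloor q/2\rfloor$ of a member of $\mathrm{WR}(u)$.

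By averaging, some ball of radius $\lfloor q/2\rfloor$ has $b\ge(|C|-1)/(2\omega(s_1+1))$ agents. This ball has diameter at most $r$, so $w\ge\max\{2,b(b-1)\}\ge b^2/2$. Thus $P\le|C|^2\le32\,\omega^2(s_1+1)^2w$.

*Case (iii).* We may assume $q\ge2$, since otherwise (ii) holds. Partitioning a spanning tree of $G[C]$ into stars with at least two agents shows $w\ge|C|$. Fix a shortest path for each pair counted by $P$. For at most $2\omega|C|$ pairs, the least vertex of the path is an endpoint.

To count the other pairs, let each agent $v$ choose $f(v)\in\mathrm{WR}(v)$ uniformly and independently. For each $h$ with $f(h)=h$, form a coalition from the ball of radius $r-1$ around $h$ in $G[f^{-1}(h)]$. All other agents are singletons. These coalitions have diameter at most $2r-2\le q$, so no score is negative.

Consider a fixed path whose least vertex $h$ is internal. With probability at least $\omega^{-(r+1)}$, all its vertices choose $h$, and then its pair scores at least $1$. The expected welfare is at most $w$, so $P\le(2\omega+\omega^{r+1})w$. ∎

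Next we show how to remove agents from a coalition. The following lemma says that few agents are needed to preserve distances to *two* given agents, and that they can be found locally.

**Lemma 6.** *Let $C$ be a coalition of diameter at most $\delta$. Let $a,b\in C$, possibly equal, and let $Q$ be a shortest $a$–$b$ path in $G[C]$. Every $v\in C\setminus\{a,b\}$ belongs to a set $K(v)\subseteq C\setminus\{a,b\}$ such that*

1. *all of $K(v)$ is within distance $2\delta^2$ of $v$ in $G[C\setminus\{a,b\}]$, and*
2. *every agent of $K(v)\cup Q$ has the same distances to $a$ and $b$ in $G[K(v)\cup Q]$ as in $G[C]$.*

*Proof.* We use induction on $\varphi(v)=\operatorname{dist}_C(v,a)+\operatorname{dist}_C(v,b)\le2\delta$, with the bound $\delta\varphi(v)$ in item 1. Choose shortest paths $P_a$ and $P_b$ from $v$ to $a$ and $b$ that stay on $Q$ after first meeting $\{a,b\}$. Let $S$ consist of their vertices before that meeting.

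If $w\in S$ lies on $P_a$, then
$$\operatorname{dist}_C(w,a)=\operatorname{dist}_C(v,a)-\operatorname{dist}_C(v,w),\qquad \operatorname{dist}_C(w,b)\le\operatorname{dist}_C(v,b)+\operatorname{dist}_C(v,w).$$
So $\varphi(w)\le\varphi(v)$, and in case of equality both distances of $w$ are realized in $P_a\cup P_b$. The same holds for $w$ on $P_b$. Agents of $Q$ have their distances realized in $Q$. We can therefore take $K(v)$ to be the union of $S$ and all $K(w)$ with $w\in S$ and $\varphi(w)<\varphi(v)$. ∎

The *score* of an ordered pair of distinct agents in $\Pi$ is $s(\operatorname{dist}_C(u,v))$ if they share a coalition $C$, and $0$ otherwise. The pair is *active* if its score is non-zero. Let $\operatorname{act}_\Pi(v)$ count the active pairs with first agent $v$. Put $\rho=2\delta^2+\delta$ and, for a period $p$, put $I=\{\rho+2,\dots,p-\rho-1\}$.

**Lemma 7.** *There are constants $c$ and $p_0$, depending only on $\delta$, such that the following holds for $p\ge p_0$. Let $A\subseteq N$ with $|A|\le2$, and let $\lambda$ be a layering of $G-A$. For $i\in I$, let $B_i$ be a set of agents in layers congruent to $i$ modulo $p$, and let $Y_i$ be the set of agents within distance $\rho$ of $B_i$ in $G-A$. Put $Y=\bigcup_{i\in I}Y_i$.*

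*Then every admissible outcome $\Pi$ has, for some $i\in I$, an admissible refinement in which all agents of $B_i$ are singletons and at most $\frac cp\sum_{v\in Y}\operatorname{act}_\Pi(v)$ pairs have a different score.*

*Proof.* At most two coalitions meet $A$. For each such coalition $C$, write $A\cap C=\{a,b\}$, possibly with $a=b$, and fix $Q$ as in Lemma 6. The *label* of $v\in C$ is $(\operatorname{dist}_C(v,a),\operatorname{dist}_C(v,b))$. The quantity
$$\Delta(u,v)=\min_{z\in\{a,b\}}\big(\operatorname{dist}_C(u,z)+\operatorname{dist}_C(z,v)\big)$$
depends only on the labels of $u$ and $v$.

For each of the at most $\delta^2$ labels $\pi$ occurring in $C\cap Y$, choose a layer $\ell_\pi$ that contains the largest number $M_\pi$ of agents of $C\cap Y$ with this label. Forbid $i$ if it is congruent to the layer of an internal vertex of $Q$, or to an integer within $\rho+\delta$ of some $\ell_\pi$. Only $O(1)$ offsets are forbidden, so at least $p/4$ members of $I$ remain if $p_0$ is large. Consider any remaining $i$.

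*The refinement.* A coalition disjoint from $A$ is kept if it avoids $B_i$. Otherwise it lies in $Y_i$, and we dissolve it into singletons.

For a coalition $C$ meeting $A$, call $v\in C\setminus A$ *safe* if its distance from $B_i$ in $G-A$ exceeds $2\delta^2$. Keep
$$C'=Q\cup\bigcup_{v\text{ safe}}K(v)$$
and make the other agents of $C$ singletons. By Lemma 6 and the choice of $i$, the set $C'$ avoids $B_i$ and its agents keep their distances to $a$ and $b$. In particular, $\operatorname{dist}_{C'}\le\Delta$ on $C'$.

*Admissibility.* We make two observations.

(a) If $u\in C\setminus Y_i$, then $u\in C'$ and $\operatorname{dist}_{C'}(u,v)=\operatorname{dist}_C(u,v)$ for all $v\in C'$. Indeed, a shortest $u$–$v$ path in $G[C]$ either meets $A$ and has length $\Delta(u,v)$, or consists of safe agents.

(b) Let $u,v\in C\cap Y_i$, and let $u$ have label $\pi$. Each of the $M_\pi$ agents $u^*$ counted in layer $\ell_\pi$ is more than $\delta$ layers away from $v$. A shortest $u^*$–$v$ path in $G[C]$ must therefore meet $A$, and so
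$$\Delta(u,v)=\Delta(u^*,v)=\operatorname{dist}_C(u^*,v)\le\delta .$$

Together, (a) and (b) show that $C'$ has diameter at most $\delta$.

*Changed scores.* By (a), every pair whose score changes has an agent in $Y_i$. At most $2\sum_{v\in Y_i}\operatorname{act}_\Pi(v)$ such pairs were active.

Suppose the score of an inactive pair $(u,v)$ changes. Then both agents lie in some $C'$, and their score drops from zero to a negative value. By (a), both lie in $Y_i$. Moreover,
$$\operatorname{dist}_C(u,v)<\operatorname{dist}_{C'}(u,v)\le\Delta(u,v).$$
Hence $s(\Delta(u,v))<0$. Also, a shortest $u$–$v$ path in $G[C]$ avoids $A$, so $|\lambda(u)-\lambda(v)|\le\delta$.

For fixed $v$ and a fixed label $\pi$, there are thus at most $(2\delta+1)M_\pi$ such agents $u$. If there is at least one, then by (b), $v$ forms active pairs in $\Pi$ with at least $M_\pi$ agents of label $\pi$. Summing over labels, $v$ has at most $(2\delta+1)\operatorname{act}_\Pi(v)$ such partners.

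In total, at most $(2\delta+3)\sum_{v\in Y_i}\operatorname{act}_\Pi(v)$ scores change. Each agent lies in at most $2\rho+1$ of the sets $Y_i$. Averaging over the remaining offsets proves the lemma with $c=4(2\rho+1)(2\delta+3)$. ∎

We apply this at every node of the decomposition from Lemma 4. For $i\in I$, define
$$B_{x,i}=\{v\in\beta(x)\setminus A_x:\ \lambda_x(v)\equiv i \pmod p\}.$$
This set avoids $\sigma(x)$, and $G_x-B_{x,i}$ has treewidth $O(p)$.

**Lemma 8.** *Let $G$ exclude a fixed 3-apex minor $H$. There is a period $p=O(1/\varepsilon)$, depending only on $\varepsilon$, $\vec s$ and $H$, with the following property. For every admissible $\Pi$, there are offsets $i_x\in I$ and an admissible outcome $\Pi^\circ$ in which all agents of $\bigcup_xB_{x,i_x}$ are singletons, and*
$$\mathrm{SW}(\Pi^\circ)\ge\mathrm{SW}(\Pi)-\varepsilon\|\Pi\|,\qquad\|\Pi^\circ\|\le(1+\varepsilon)\|\Pi\|.$$

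*Proof.* Process the nodes in any order. At $x$, apply Lemma 7 to the current outcome with $A_x$, $\lambda_x$ and the sets $B_{x,i}$. Let $Y^x$ be the corresponding set $Y$.

We claim that each agent $v$ lies in $Y^x$ for at most $(\alpha+1)^\rho$ nodes $x$. If $v\in Y^x$, there is a path $v=v_0,\dots,v_j$ in $G-A_x$ with $j\le\rho$ that ends in some $B_{x,i}$. By the definition of $I$, it avoids layers $0$ and $1$, and hence avoids $\sigma(x)$. So $x$ is the topmost node whose bag meets the path.

Let $y_t$ be the topmost node whose bag meets $\{v_0,\dots,v_t\}$. Then $y_0$ is determined by $v$. If $y_{t+1}\ne y_t$, then $v_{t+1}\in\sigma(y_t)$ and $y_{t+1}$ is the topmost node containing $v_{t+1}$. Each step thus has at most $\alpha+1$ possibilities, and the claim follows.

Let $F$ be the total number of score changes. At most $\|\Pi\|+F$ pairs are ever active, so
$$F\le\frac{c(\alpha+1)^\rho}{p}\,(\|\Pi\|+F).$$
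A suitable $p=O(1/\varepsilon)$ gives $2s_{\max}F\le\varepsilon\|\Pi\|$. Each change alters a score by at most $2s_{\max}$, which proves both inequalities. ∎

## 4 Computing Near-Optimal Outcomes

### 4.1 Intractability

We first show that three apex vertices rule out an approximation scheme. Requirements on the distances to three agents can propagate along arbitrarily long paths, and two such paths can cross without interfering.

**Theorem 9.** *Let $\vec s=(1,0,0,0,0,0)$. For some $\varepsilon_0>0$, it is $\mathsf{NP}$-hard to find a $(1-\varepsilon_0)$-approximation for $\vec s$-SDG-WF on 3-apex networks.*

*Proof.* The welfare of an admissible outcome is twice the number of edges inside coalitions. Call the other edges *cut*. We reduce from Vertex Cover on cubic graphs, which is $\mathsf{NP}$-hard to approximate within some constant factor greater than $1$ [1]. Let $\Gamma$ be cubic, with $\nu$ vertices and vertex cover number $\tau\ge\nu/2$.

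*Construction.* There are three *hubs* $h_1,h_2,h_3$. To give an agent $u$ a *supply of color $i$*, add a new triangle $t_1t_2t_3$, the three edges $t_jh_j$, and a new common neighbor of $u$ and $t_i$.

Every vertex and every edge of $\Gamma$ is an agent. For each edge $e$ and each endpoint $v$ of $e$, add a path, called a *wire*,
$$e=b_0,\ c_1,a_1,b_1,\ c_2,a_2,b_2,\ \dots,\ c_\ell,\ a_\ell=v .$$
Put $\chi(j)=1$ for odd $j$ and $\chi(j)=2$ for even $j$, and join $a_j$ to $h_{\chi(j)}$.

Draw the vertex–edge incidence graph of $\Gamma$ with straight lines in general position. Choose a sufficiently large even $\ell=O(\nu)$. Place the agents along the lines so that, at every crossing, an agent $c_j$ with odd $j$ meets an agent $c_{j'}$ with even $j'$. Identify these two agents.

Give each $b_j$ with $j\ge1$ one new common neighbor with $h_3$, and give each $e$ exactly $M$ of them. Call these common neighbors *links*. We say that $b_{j-1}$ *demands* color $\chi(j)$, and that $a_j$ with $j<\ell$ demands color $3$. Every wire agent and every link receives a supply of each color that it does not demand. Each $v\in V(\Gamma)$ also receives $M$ pendant leaves.

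The *light* agents are the wire agents other than the agents $e$, their links, and the supplies of all these agents. We set $M$ to the number of edges incident with light agents, not counting the pendant leaves.

Finally, we add the *core*. It has agents $g,g_1,g_2,g_3$. For each $i$, it also has $\nu M$ common neighbors of $g$ and $g_i$, $\nu M$ common neighbors of $g_i$ and $h_i$, and $\nu M$ pendant leaves at $g_i$. The hubs are not part of the core.

The network has polynomial size and $O(\nu M)$ edges. Deleting the hubs makes it planar.

*From a cover to an outcome.* For each $e$, select a wire leading to a fixed minimum vertex cover. Let $K$ consist of the hubs, the core, and the selected wires with their links and all attached supplies. Each $v\in V(\Gamma)\setminus K$ forms a coalition with its leaves, and all remaining agents are singletons. At most $(\tau+1)M$ edges are cut.

In $G[K]$, every agent outside the core is within distance $3$ of every hub and within distance $2$ of some hub. For demanded colors, this uses the paths $b_{j-1},c_j,a_j,h_{\chi(j)}$ and $a_j,b_j,\text{link},h_3$. The remaining bounds of $3$ come from the supplies. Every core agent is within distance $3$ of $g$. Every core agent other than $g$ is within distance $3$ of some hub, and $g$ is at distance $4$ from all hubs. Hence $K$ has diameter at most $6$.

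*From an outcome to a cover.* Given an admissible outcome with $z$ cut edges, we find a vertex cover of size at most $z/M$. If $z\ge\nu M$, take $V(\Gamma)$. Otherwise one coalition $K$ contains the hubs, $g$, every $g_i$, and a leaf of every $g_i$. Through the core, a leaf of $g_i$ is at distance $3$ from $h_i$ and $7$ from the other hubs. Consequently, every agent of $K$ outside the core is within distance $3$ of each hub in $G[K]$.

For $j<\ell$, the only neighbor of $a_j$ within distance $2$ of $h_3$ is $b_j$. So $a_j\in K$ implies $b_j\in K$. Likewise, every path of length at most $3$ from $b_{j-1}$ to $h_{\chi(j)}$ passes through $c_j$ and $a_j$, on one of the two wires of $e$ if $j=1$. A crossing creates no further such path, because the agent $a_{j'}$ of the other wire is adjacent to a different hub. By induction along a wire, $e\in K$ implies that an endpoint of $e$ belongs to $K$.

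Take $V(\Gamma)\cap K$ together with one endpoint of each $e\notin K$. This is a vertex cover. The leaves of any $v\in V(\Gamma)\cap K$ are at distance $4$ from $h_3$, so their $M$ edges are cut. Each $e\notin K$ has a cut edge at each of its $M$ links. The cover therefore has size at most $z/M$.

A $(1-\varepsilon)$-approximate outcome cuts at most $(\tau+1)M+O(\varepsilon\nu M)$ edges. It yields a cover of size at most $(1+O(\varepsilon))\tau+1$, which proves the theorem. ∎

### 4.2 An Algorithm for Tree-Like Networks

**Theorem 10.** *Fix any scoring vector. Given $G$ and $\varepsilon$, each of the following can be computed in time $(\varepsilon^{-1}\log n)^{2^{O(\mathrm{tw}(G))}}\cdot n$:*

1. *an outcome of welfare at least $\mathrm{SW}(\Pi)-\varepsilon\|\Pi\|$ for every admissible $\Pi$;*
2. *an $\varepsilon$-IR outcome satisfying this bound for every IR outcome $\Pi$;*
3. *an $\varepsilon$-NS outcome satisfying this bound for every NS outcome $\Pi$, or a correct report that no NS outcome exists.*

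For $\varepsilon=1/(2s_{\max}n^2)$, all errors are smaller than $1$ and hence zero. All three problems are then solved exactly in time $n^{2^{O(\mathrm{tw})}}$, which is the main theorem of [10]. We develop the dynamic program in a form that can be reused in Section 4.3.

**Records.** A *piece* is a pair $(U,Z)$ of disjoint sets of agents such that all neighbors of $U$ lie in $U\cup Z$. A *record* of the piece consists of a partition $P$ of $U\cup Z$ into *blocks* and a function $\kappa\colon Z\times Z\to\{0,\dots,\delta,\infty\}$ that vanishes exactly on the diagonal. We write $P_v$ for the block of $v$. The function $\kappa$ represents the distances in the complete outcome.

Add to $G[U\cup Z]$ an arc of length $\kappa(z,z')$ from $z$ to $z'$, for all distinct $z,z'\in Z$. A walk is *legal* if all its vertices except possibly the first lie in one block. Let $d(u,v)$ be the least length of a legal walk from $u$ to $v$. Throughout, lengths above $\delta$ are replaced by $\infty$. For $z,z'\in Z$, define $\iota(z,z')$ in the same way but without the added arcs.

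A record is *valid* if $d$ is finite within every block. Its *type* is $(P|_Z,\kappa,\iota)$. The *profile* of an agent $v$ consists of $P_v\cap Z$ and the values $d(v,z)$ and $d(z,v)$ for all $z\in Z$.

A *test* is a pair $(i,D)$, where $i\in U\cup Z$ and $D$ is empty or a block not containing $i$. Its *class* consists of the profile of $i$, the set $D\cap Z$, and a bit telling whether $D=\emptyset$. Consider the numbers
$$s(d(i,v))\quad\big(v\in (P_i\cap U)\setminus\{i\}\big),\qquad -s(d(i,v))\quad(v\in D\cap U).$$
Multiply the positive ones by $1+\varepsilon$. The resulting numbers are the *summands* of the test, and their sum, possibly $+\infty$, is its *margin*.

With a valid record we store the following numbers.

- For each profile whose block meets $Z$, a *counter* gives the number of agents of $U$ with that profile.
- The *welfare* $w$ is the sum of $s(d(u,v))$ over ordered pairs of distinct agents of $U$ in a common block.
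- For each class, $\mu$ is the least margin of a test in the class, or $+\infty$ if there is no such test.

If $|Z|\le k$, there are $2^{O(k^2)}$ types and $2^{O(k)}$ stored numbers. The partition $P$ itself is represented by pointers to the records from which it was built.

**Good records.** For the analysis, fix an admissible *target* outcome $\Pi$. Its record for a piece is the restriction of $\Pi$, with $\kappa(z,z')$ equal to the distance from $z$ to $z'$ in $G[\Pi_{z'}\cup\{z\}]$. In this record, $d(u,v)$ is the distance from $u$ to $v$ in $G[\Pi_v\cup\{u\}]$.

For $\gamma\ge1$, put $\langle t\rangle_\gamma=t/\gamma^2$ if $t\ge0$ and $\langle t\rangle_\gamma=\gamma^2t$ if $t<0$. Let $w^*_\gamma$ and $\mu^*_\gamma$ be the values of $w$ and $\mu$ in the target's record after every summand $t$ is replaced by $\langle t\rangle_\gamma$. A valid record is *$\gamma$-good* if

- it has the same type as the target's record,
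- each counter is between $1/\gamma$ and $\gamma$ times the target's counter, and
- $w\ge w^*_\gamma$, and $\mu\ge\mu^*_\gamma$ for every class.

A $\gamma$-good record is also $\gamma'$-good for every $\gamma'\ge\gamma$.

**Rounding.** Let $\eta=\Theta(\varepsilon/\log^3n)$, with a sufficiently small constant. Two records are *similar* if they have the same type and each pair of corresponding numbers is both $0$, both $+\infty$, or of equal sign with equal values of $\lfloor\log_{1+\eta}|\cdot|\rfloor$. A *table* is a set of pairwise dissimilar valid records. It is $\gamma$-good if it contains a $\gamma$-good record.

Finite non-zero stored numbers have absolute value between $\varepsilon$ and $O(n^2)$. For $|Z|\le k$, a table therefore has size at most
$$\Lambda(k)=(\varepsilon^{-1}\log n)^{2^{O(k)}}.$$

To *trim* a set of records, we keep one from each similarity class. A record similar to a $\gamma$-good one is $\gamma(1+\eta)$-good. This is clear for the counters. For the other numbers, note that if $x\ge X-Y$ with $X,Y\ge0$, then any number similar to $x$ is at least $X/(1+\eta)-(1+\eta)Y$. Apply this to the positive and negative parts of $w^*_\gamma$, or of the margin attaining $\mu^*_\gamma$.

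**Lemma 11.** *Let $(U,Z)$, $(U_1,Z_1)$ and $(U_2,Z_2)$ be pieces, where $U_1$ and $U_2$ are disjoint subsets of $U$. Suppose that $W=(U\cup Z)\setminus(U_1\cup U_2)$ contains $Z_1\cup Z_2$ and that $|W|\le k$. From tables for the two smaller pieces, one can compute a table for $(U,Z)$ in time $\Lambda(k)$, without knowing the target. If both input tables are $\gamma$-good, the output is $\gamma(1+\eta)$-good.*

*Proof.* Try every partition $P_0$ of $W$, every function $\kappa$ for $Z$, and all input records $R_1,R_2$ whose partitions agree with $P_0$ on $Z_1$ and $Z_2$. Uniting blocks that intersect gives a record $R=(P,\kappa)$. We call $P_0$, $\kappa$ and the two input types the *frame*.

The frame determines $d$ on $W$ and the type of $R$, because portions of a legal walk through $U_j$ can be replaced by arcs of length $\iota_j$. Keep the combination only if $\kappa_j=d|_{Z_j\times Z_j}$ for $j=1,2$. Then the distances of $R_j$ agree with those of $R$. Indeed, an excursion of a legal walk outside $G[U_j\cup Z_j]$ can be replaced by a $\kappa_j$-arc, and each such arc can be expanded into a legal walk.

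For $u\in U_j$ and $v\notin U_j$, every walk between them meets $Z_j$. Hence
$$d(u,v)=\min_{z\in Z_j\cap P_v}\big(d(u,z)+d(z,v)\big),\qquad d(v,u)=\min_{z\in Z_j\cap(P_u\cup\{v\})}\big(d(v,z)+d(z,u)\big).$$

Define the *position* of an agent of $W$ to be the agent itself. The position of an agent of $U_j$ is $j$ together with its profile in $R_j$. Given the frame, a position determines the profile in $R$. For two agents not in the same $U_j$, their positions determine their distances and whether they share a block. If they do share a block, each of them is in $W$ or is counted by an input counter.

It follows that the validity of $R$ depends only on the frame and on which input counters are positive. We discard invalid records. Each counter of $R$ is a constant plus a sum of input counters. The welfare of $R$ is $w_1+w_2$ plus a sum of terms $t\cdot x$, where $t$ is a single score and $x$ is a product of at most two input counters.

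For the margins, group the tests $(i,D)$ by the positions of $i$ and $D$. Here the position of $D$ is $j$ if $\emptyset\ne D\subseteq U_j$, and $D\cap W$ otherwise. All tests in a group have the same class in $R$ and the same summands from $W\cap U$. Their summands from $U_j$ behave as follows.

- If $i\in U_j\cup Z_j$, they are the summands of the test $(i,D\cap(U_j\cup Z_j))$ of $R_j$.
- If $i\notin U_j\cup Z_j$ and $\emptyset\ne D\subseteq U_j$, then $i$ has no legal walk to $D$, and the margin is $+\infty$.
- Otherwise, they add up to a sum of terms $t\cdot x$, where $t$ is a single summand and $x$ is a counter of $R_j$. We use $\infty\cdot0=0$.

Consider a group to which the second case applies for neither $j$. If $i\in W$ and the position of $D$ is $D\cap W$, the group is a single test, and its restrictions in the first case are alone in their classes. Otherwise, for one $j$, restriction maps the group bijectively onto a class of $R_j$, and the summands outside $U_j$ are the same throughout the group. In both situations, the least margin in the group is a sum of at most two input values $\mu$ and of terms $t\cdot x$. Each value $\mu$ of $R$ is a minimum of such expressions.

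All these formulas depend only on the frame. We evaluate them for every combination and trim the result, which takes time $\Lambda(k)$.

It remains to prove goodness. Coalitions of the target are connected, so its record for $(U,Z)$ arises from its two smaller records by such a combination. Replace those two records by $\gamma$-good ones. The frame and the set of positive counters do not change. The resulting record is therefore valid and has the right type, and its counters are within a factor $\gamma$ of the target's.

The values $w^*_\gamma$ and $\mu^*_\gamma$ obey the same formulas, with each term $t\cdot x$ replaced by $\langle t\rangle_\gamma\,x^*$, where $x^*$ uses the target's counters. Since $x^*/\gamma^2\le x\le\gamma^2x^*$, we have $tx\ge\langle t\rangle_\gamma x^*$. The record is thus $\gamma$-good, and trimming costs a factor $1+\eta$. ∎

**Lemma 12.** *Let $(U,Z)$ and $(U_1,Z_1),\dots,(U_m,Z_m)$ be pieces, where $0\le m\le n^{O(1)}$ and the $U_j$ are disjoint subsets of $U$. Suppose that $W=(U\cup Z)\setminus\bigcup_jU_j$ contains every $Z_j$, that $|Z|\le k$, and that $G[W]$ has treewidth at most $k$ after every $Z_j$ is made a clique.*

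*From tables for the $m$ smaller pieces, one can compute a table for $(U,Z)$ in time $\Lambda(k)\,n^{O(1)}$, or $\Lambda(k)\,n$ if $m=0$. If the input tables are $\gamma$-good, the output is $\gamma(1+\eta)^{O(\log^2n)}$-good.*

*Proof.* Apply Proposition 1 to the graph on $W$, and add $Z$ to all bags. For each $j$, attach a new leaf with bag $Z_j$ to a node whose bag contains $Z_j$. Replace each node with more than two children by a balanced binary tree of copies. The depth is now $O(\log^2n)$.

The $j$-th new leaf carries the piece $(U_j,Z_j)$. For any other node $y$, let $U_y$ consist of the sets $U_j$ attached below $y$ and the agents of $W\setminus Z$ that occur only in the subtree of $y$. Then $(U_y,\beta(y)\setminus U_y)$ is a piece, and at the root it equals $(U,Z)$.

Apply Lemma 11 from the leaves upwards, with $\beta(y)$ in the role of $W$. A missing child is represented by the piece $(\emptyset,\emptyset)$, whose only record is $1$-good. ∎

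*Proof of Theorem 10.* Apply Lemma 12 to $(N,\emptyset)$ with $m=0$. By the choice of $\eta$, the resulting table is $\gamma$-good for every admissible target, with $\gamma^4\le1+\varepsilon$. Its records are admissible outcomes, and $w$ is their social welfare. A good record for $\Pi$ satisfies
$$w\ge w^*_\gamma\ge\mathrm{SW}(\Pi)-\varepsilon\|\Pi\|.$$
For item 1, return a record with the largest $w$.

For item 3, first discard all records with a negative value $\mu$. Consider a test of finite margin, and let $X$ and $Y$ be the positive and negative parts of its sum before the multiplication by $1+\varepsilon$. The deviation gains $Y-X$, and the margin is $(1+\varepsilon)X-Y$. In a remaining record, every deviation therefore gains at most $\varepsilon X$, so the outcome is $\varepsilon$-NS.

If $\Pi$ is NS, each of its tests of finite margin has $X\ge Y$. Hence $(1+\varepsilon)X/\gamma^2-\gamma^2Y\ge0$, and a good record for $\Pi$ is not discarded. Return the best remaining record, or report that no NS outcome exists if none remains.

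Item 2 is proved in the same way, using only the classes with $D=\emptyset$. ∎

A network of treewidth $k$ is $K_{k+2}$-minor-free. Dividing $\varepsilon$ by the factor from Lemma 5 does not change the form of the running time, which gives the following.

**Corollary 13.** *For every tame $\vec s$, a $(1-\varepsilon)$-approximation for $\vec s$-SDG-WF can be computed in time $(\varepsilon^{-1}\log n)^{2^{O(\mathrm{tw}(G))}}\cdot n$.*

### 4.3 Networks Excluding a 3-Apex Minor

The offsets in Lemma 8 depend on the unknown outcome, so the algorithm has to try them separately at each node. It must also keep the recursion shallow, since rounding errors accumulate with depth.

**Theorem 14.** *Fix any scoring vector and any 3-apex graph $H$. Given an $H$-minor-free network and $\varepsilon$, one can compute in time $2^{2^{O(1/\varepsilon)}}n^{O(1)}$ an outcome of welfare at least $\mathrm{SW}(\Pi)-\varepsilon\|\Pi\|$ for every admissible outcome $\Pi$.*

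*Proof.* Compute the decomposition $(T,\beta)$ and the layerings of Lemma 4, and take $p$ from Lemma 8. For an admissible $\Pi$, use $\Pi^\circ$ as the target and put $X^\circ=\bigcup_xB_{x,i_x}$. In a network obtained by deleting agents of $X^\circ$, the target is the restriction of $\Pi^\circ$.

We omit the values $\mu$ from records, similarity and goodness. Lemmas 11 and 12 remain true. Adding agents to $U$ as singleton blocks now changes neither the type nor the stored numbers of a record.

*The recursion.* We consider subtrees $T'$ of $T$ with at most two leaving edges, starting with $T$. Each is split at a node $x$.

If at most one edge leaves $T'$, let $x$ be a centroid of $T'$. Otherwise, consider the path in $T'$ between the two leaving edges, and let $x$ be its node closest to a centroid. Every component of $T'-x$ has at most two leaving edges. In the second case, a component with two leaving edges avoids the centroid. The size therefore halves at least every second step, and the recursion has depth $O(\log n)$.

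Let $Z(T')$ be the union of the adhesion sets of the leaving edges, so that $|Z(T')|\le2\alpha$. Let $U(T')$ consist of the other agents in the bags of $T'$. For every $F\subseteq Z(T')$, we compute a table for the piece $(U(T'),Z(T')\setminus F)$ of $G-F$. Only the table for $F=X^\circ\cap Z(T')$ needs to be good.

*One step.* Let $T_1,\dots,T_m$ be the components of $T'-x$, with all their tables already computed. Try every set
$$X=B_{x,i}\cup X',\qquad i\in I,\quad X'\subseteq\sigma(x),$$
that satisfies $X\cap Z(T')\subseteq F$. In $G-(F\cup X)$, apply Lemma 12 to the piece $(U(T')\setminus X,\ Z(T')\setminus F)$ and the smaller pieces $(U(T_j),\ Z(T_j)\setminus(F\cup X))$. For the latter, use the tables indexed by $(F\cup X)\cap Z(T_j)$.

Here $W=(\beta(x)\cup Z(T'))\setminus(F\cup X)$. After deleting $Z(T')$, the graph on $W$ in Lemma 12 is a subgraph of $G_x-B_{x,i}$. The lemma therefore applies with $k=O(p)=O(1/\varepsilon)$.

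Add the agents of $X\cap U(T')$ to each resulting record as singletons. Then take the union over all choices of $X$ and trim.

*Correctness.* Suppose that $F=X^\circ\cap Z(T')$. For each node $y$, the topmost bag containing an agent of $B_{y,i_y}$ is $\beta(y)$. Hence
$$X^\circ\cap\beta(x)=B_{x,i_x}\cup(X^\circ\cap\sigma(x)),$$
and this set is one of the choices of $X$. For this choice, the table used for $T_j$ is indexed by $X^\circ\cap Z(T_j)$, and all added singletons are singletons of the target. So each level of the recursion loses a factor $(1+\eta)^{O(\log^2n)}$ in goodness.

The table for $T$ is thus $\gamma$-good with $\gamma^4\le1+\varepsilon$. Its best record has welfare at least
$$\mathrm{SW}(\Pi^\circ)-\varepsilon\|\Pi^\circ\|\ge\mathrm{SW}(\Pi)-3\varepsilon\|\Pi\|.$$
Running the algorithm with $\varepsilon/3$ gives the stated guarantee.

There are $|V(T)|$ subtrees, and $O(p)$ choices of $(F,X)$ for each. The total time is $(\varepsilon^{-1}\log n)^{2^{O(1/\varepsilon)}}n^{O(1)}$. This is within the stated bound because $(\log n)^t\le t^{O(t)}n$ for $t\ge2$. ∎

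A minor-closed class either excludes some 3-apex graph as a minor or contains all 3-apex graphs. Lemma 5 and Theorems 9 and 14 therefore give a dichotomy.

**Corollary 15.** *Let $\mathcal G$ be a minor-closed class of networks.*

1. *If some 3-apex graph is not in $\mathcal G$, then $\vec s$-SDG-WF has an EPTAS on $\mathcal G$ for every tame $\vec s$.*
2. *Otherwise, $\vec s$-SDG-WF has no PTAS on $\mathcal G$ for the tame vector $\vec s=(1,0,0,0,0,0)$, unless $\mathsf P=\mathsf{NP}$.*

*In particular, item 1 applies to $K_7$-minor-free networks and item 2 to $K_8$-minor-free networks.*

## 5 Conclusions and Future Research Directions

The exact treewidth algorithm of [10] is the high-accuracy end of a family of algorithms that run in near-linear time for fixed accuracy and treewidth. Without stability constraints, the approximation extends to every minor-closed class that excludes a 3-apex graph. Unless $\mathsf P=\mathsf{NP}$, no guarantee covering all tame vectors extends to any other minor-closed class.

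Several questions remain open. For vectors that are not tame, such as $(1,1,1,1,1,0,-1)$, we do not know whether our running times can be achieved with a multiplicative guarantee. For fixed $\varepsilon$, Theorem 10 gives only approximate stability. Theorem 14 does not address stability, since an agent removed from a coalition may wish to rejoin it. Finally, Corollary 15 treats all tame vectors together, and the boundary for an individual vector may lie further out.
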